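# A Short Proof of the Regret Tail Bound for Thompson Sampling with Adaptive Variance Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Simchi-Levi introduced Thompson Sampling with Variance Inflation (TS-VI). Their main theorem states that, under sub-exponential noise, its regret has an exponential tail at scale $\sqrt{KT}$ above a threshold of order $\sqrt{KT\ln K\ln T}$. We give a proof of about one page. It sums a single inequality over the rounds and uses only the inequalities of Markov and Azuma–Hoeffding. The proof gives explicit constants and lowers the threshold to $\sqrt{KT\ln T}$, which we show is the correct order. We also correct the printed dependence on the noise parameters: the factor $(\sigma\vee\nu)^2$ should read $\sigma^2\vee\nu$. Outside one window of parameters, our bound implies the printed one with universal constants. Over that window, a two-armed example shows that no universal constants exist.

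## 1 Introduction

A bandit policy with small expected regret can still incur large regret with only polynomially small probability. This happens for standard versions of UCB and Thompson Sampling [5, 8]. As a remedy, Zhu and Simchi-Levi [10] proposed TS-VI, which multiplies the Gaussian sampling variance of an arm by $t/(Kn)$. Here $t$ is the time, $K$ is the number of arms, and $n$ is the number of pulls of the arm. Their main result, Theorem 1 of [10], is an exponential tail bound for the regret of this policy.

To our knowledge, the only earlier proof is the one in [10]. It partitions the arms according to their random median pull times and allocates the regret among the arms by sorting those times. It then controls three families of events indexed by pull number, using Bernstein's inequality and a maximal inequality. This note answers the following question.

*Can the tail bound be proved one round at a time, without any random times?*

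### 1.1 Our contributions

**A short proof.** We bound the regret of each round by four terms. The first is deterministic. The other three are summed by counting, by Markov's inequality and by the Azuma–Hoeffding inequality. No result of [10] is used.

**A sharp threshold.** The proof removes the factor $\sqrt{\ln K}$ at no extra cost, and Proposition 2 shows that $\sqrt{\ln T}$ must stay. This settles the question about logarithmic factors raised in Section 3.2 of [10].

**A corrected constant.** We recover the theorem of [10] exactly as printed, with universal constants, unless $\sigma_0\vee\sigma^2<\nu<1$. In that window we recover it with constants that depend on $(\sigma_0,\sigma,\nu)$. Proposition 1 shows that some such dependence is unavoidable.

### 1.2 Other Related Work

**Regret tails.** Simchi-Levi, Zheng and Zhu [8] obtained exponential regret tails for confidence-bound policies. They also introduced the split-and-conquer technique that [10] adapts. We keep two ideas from [10]. One is to compare cumulative noise with a linear boundary through the classical exponential supermartingale. The other is to use the rounds in which the optimal arm's Gaussian perturbation exceeds a constant. Yan and Zhong [9] study a different inflation rule, with statistical inference as the goal.

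**Proof techniques.** The best competitor of the optimal arm is conditionally independent of the optimal arm's sample. We take this observation from Agrawal and Goyal [2, proof of Lemma 1]. Combining a constant probability of optimism with Azuma's inequality is familiar from linear Thompson Sampling [1, 3]. Summing the underestimation of the optimal arm round by round comes from expected-regret analyses of MOSS and its relatives [6, 7]. Our contribution is to combine these devices into the pathwise inequality (7), which yields a tail bound with no logarithmic loss in the exponent.

Throughout, $a\vee b$ and $a\wedge b$ denote the maximum and minimum, and $a_+=a\vee0$.

## 2 Model and Setup

There are $K\ge2$ arms with means $\mu_1,\dots,\mu_K$, labeled so that arm 1 is optimal. Let $\Delta_k=\mu_1-\mu_k$, and let $\Gamma$ be the set of mean vectors whose gaps are all at most 1. Pulling arm $a_t$ in round $t$ returns $\mu_{a_t}+\epsilon_{t,a_t}$. The noises are independent, centered and $(\sigma,\nu)$-sub-exponential:
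$$\mathbb E\,e^{\lambda\epsilon_{t,k}}\le e^{\lambda^2\sigma^2/2}\qquad\text{whenever }|\lambda|\nu<1 .$$
They need not be identically distributed, and $\nu=0$ is the sub-Gaussian case. We write $n_{t,k}$ and $\hat\mu_{t,k}$ for the pull count and empirical mean of arm $k$ before round $t$.

### 2.1 Evaluation metric

For a horizon $T\ge K$, we study the upper tail of the regret
$$R_\mu^\pi(T)=\sum_{t=1}^T\Delta_{a_t},$$
uniformly over $\mu\in\Gamma$.

### 2.2 Thompson Sampling with adaptive variance inflation

The policy $\pi$ is TS-VI with parameter $\sigma_0>0$. It first pulls each arm once. In round $t>K$ it pulls the arm that maximizes
$$X_{t,k}=\hat\mu_{t,k}+\frac{b_tZ_{t,k}}{n_{t,k}},\qquad b_t=\sigma_0\sqrt{t/K}.$$
The $Z_{t,k}$ are standard Gaussians, independent of each other and of the noises. Ties have probability zero. With $S_{t,k}=\sum_{s<t}\epsilon_{s,k}\mathbb 1\{a_s=k\}$, we have
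$$X_{t,k}-\mu_k=\frac{S_{t,k}+b_tZ_{t,k}}{n_{t,k}}.\tag{1}$$

## 3 Within-experiment regret

### 3.1 Main results

**Theorem 1 (Regret tail).** *Let $L=1\vee\sigma_0\vee\dfrac{\sigma^2\vee\nu}{\sigma_0}$. For every $x\ge750\,L\sqrt{KT\ln T}$,*
$$\sup_{\mu\in\Gamma}\mathbb P\big(R_\mu^\pi(T)>x\big)\le\exp\left(-\frac{x}{300\,L\sqrt{KT}}\right).$$

Theorem 1 of [10] is stated with $M=1\vee\sigma_0\vee(\sigma\vee\nu)^2/\sigma_0$. After fixing $(\sigma_0,\sigma,\nu)$, it asserts that there are absolute constants $c,C$ such that
$$\sup_{\mu\in\Gamma}\mathbb P\big(R_\mu^\pi(T)>x\big)\le\exp\left(-\frac{x}{CM\sqrt{KT}}\right)\quad\text{for all }x\ge cM\sqrt{KT\ln K\ln T}.\tag{2}$$

Since $1000\sqrt{\ln2}>750$, our Theorem 1 gives (2) for all parameters, with
$$c=1000\rho,\qquad C=300\rho,\qquad \rho=1\vee(L/M).$$
Moreover, $\rho>1$ only when $\nu/\sigma_0>M$, that is, when $\sigma_0\vee\sigma^2<\nu<1$. In every other case, including all sub-Gaussian noise, the constants are universal. In the remaining window, (2) with universal constants is false.

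**Proposition 1 (The correction is needed).** *There is no pair $(c,C)$ for which (2) holds for all $K$, all $T$, and all parameters with $\sigma_0\vee\sigma^2<\nu<1$.*

The quantity $\sigma^2\vee\nu$ already appears in display (14) of [10], so the discrepancy seems to arise in the final simplification there.

Two obstacles shape the proof of Theorem 1, which is given in full in Appendix A.

The first is that $b_t$ is small in early rounds, when the optimal arm is therefore poorly protected against bad luck. Instead of locating the times at which regret is incurred, we charge every round its *shortfall*: the amount by which $\hat\mu_{t,1}+b_t/n_{t,1}$ falls below $\mu_1$. Capped at 1, the shortfall has an exponential tail of scale $L\sqrt{K/t}$. These scales sum to at most $2L\sqrt{KT}$.

The second is that $Z_{t,1}$ influences which arm is pulled. At the pull times of a suboptimal arm, these perturbations are therefore not independent standard Gaussians, although display (13) of [10] appears to treat them as such. We work instead with the *challenger*, the arm with the largest sample among arms $2,\dots,K$. The challenger is determined without looking at $Z_{t,1}$.

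### 3.2 Implications

**Efficiency.** Integrating the tail gives
$$\sup_{\mu\in\Gamma}\mathbb E\,R_\mu^\pi(T)\le750L\sqrt{KT\ln T}+300L\sqrt{KT}.$$
The factor $\sqrt{\ln T}$ cannot be removed from this bound or from the threshold in Theorem 1.

**Proposition 2 (The threshold is sharp).** *Fix $K\ge2$. Take $\sigma_0=1$, noiseless rewards and $\mu=(1,0,\dots,0)$, so that $L=1$. Then, as $T\to\infty$,*
$$\mathbb P\Big(R_\mu^\pi(T)\ge\tfrac16\sqrt{KT\ln T}\Big)\to1 .$$

**Safety and robustness.** For every $\alpha\in(0,1)$, the regret is $O\big(L\sqrt{KT}\,(\sqrt{\ln T}+\ln(1/\alpha))\big)$ with probability at least $1-\alpha$. The policy needs none of $T,\alpha,\sigma,\nu$ as input, and a poor choice of $\sigma_0$ affects only $L$.

## 4 Conclusion

The regret tail of TS-VI follows from one inequality per round, stated in terms of the challenger and the shortfall of the optimal arm. The same argument gives the correct logarithmic factor and repairs the dependence on the noise parameters. We have not revisited the post-experiment results of [10].

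## A Proof of Results

We use the Azuma–Hoeffding inequality [4] in the following form. Suppose that $W_t$ is adapted to a filtration $(\mathcal F_t)$, with $|W_t|\le A$ and $\mathbb E[W_t\mid\mathcal F_{t-1}]\le0$. Then, for $u>0$, the sum of the first $T$ or fewer terms exceeds $Au\sqrt T$ with probability at most $e^{-u^2/2}$.

**Lemma 1.** *Fix $t>K$, an arm $k$, and real numbers $\beta,w$. If $\lambda>0$, $\lambda\nu<1$ and $y\ge\lambda\sigma^2$, then for either sign,*
$$\mathbb P\big(\pm(S_{t,k}+\beta Z_{t,k})>y\,n_{t,k}+w\big)\le e^{-\lambda w+\lambda^2\beta^2/2}.$$

**Proof of Lemma 1.** The noise $\epsilon_{s,k}$ is independent of $a_s$ and of the past. Hence $\exp(\pm\lambda S_{s,k}-\lambda y\,n_{s,k})$, $s\ge1$, is a supermartingale started at 1. Its value at $s=t$ is independent of $Z_{t,k}$, so
$$\mathbb E\exp\big(\pm\lambda(S_{t,k}+\beta Z_{t,k})-\lambda y\,n_{t,k}\big)\le e^{\lambda^2\beta^2/2}.$$
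Now apply Markov's inequality. $\square$

**Proof of Theorem 1.** Put $u=x/(150L\sqrt{KT})$, so that $u\ge5\sqrt{\ln T}>4$. Define
$$U=uL\sqrt{KT},\qquad\gamma=U/T,\qquad B=U/K .$$
We may assume $\gamma<1$, since otherwise the regret is at most $T\le U<x$. The definition of $L$ gives $\sigma^2\vee\nu\le L\sigma_0\le L^2$, which verifies the hypotheses of Lemma 1 in both applications below. The index $t$ always ranges over $K<t\le T$.

*Step 1: The samples are accurate.* Apply Lemma 1 with $\lambda=\gamma/L^2$, $y=\gamma$, $w=B$ and $\beta=b_t$. Here $\lambda B=u^2$ and $\lambda b_t\le u$. By (1) and a union bound, except with probability $2KTe^{-u^2/2}$,
$$|X_{t,k}-\mu_k|\le\gamma+B/n_{t,k}\qquad\text{for all }t,k.\tag{3}$$

*Step 2: The total shortfall is small.* Let
$$D_t=1\wedge\big(\mu_1-\hat\mu_{t,1}-b_t/n_{t,1}\big)_+,\qquad h_t=L\sqrt{K/t}.$$
For $0<y<1$, the event $D_t>y$ implies $-S_{t,1}>y\,n_{t,1}+b_t$. Lemma 1 with $\lambda=y/(L\sigma_0)$, $w=b_t$ and $\beta=0$ gives $\mathbb P(D_t>y)\le e^{-y/h_t}$. This bound is trivial for $y\ge1$, so integrating it gives
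$$\mathbb E(D_t-uh_t)_+\le h_te^{-u}.$$
We have $\sum_th_t\le2L\sqrt{KT}$. By Markov's inequality, except with probability $e^{-u}$, the sum $\sum_t(D_t-uh_t)_+$ is at most $2L\sqrt{KT}$. In that case
$$\sum_tD_t\le2(u+1)L\sqrt{KT}\le3U.\tag{4}$$

*Step 3: The regret of one round.* Let $k_t=\arg\max_{k\ne1}X_{t,k}$ be the challenger, and let $\delta_t=\Delta_{k_t}$. Then $a_t\in\{1,k_t\}$. For $j\in\{1,k_t\}$, define
$$Y_{t,j}=\delta_t\,\mathbb 1\{n_{t,j}\,\delta_t\le4B\},$$
and let $I_t=\mathbb 1\{Z_{t,1}\ge1\}$. We claim that (3) implies
$$\Delta_{a_t}\le Y_{t,1}+Y_{t,a_t}+4\gamma,\tag{5}$$
$$I_tY_{t,1}\le Y_{t,a_t}+2\gamma+2D_t.\tag{6}$$

Both are immediate if $a_t=1$ or if $Y_{t,a_t}=\delta_t$. Otherwise $a_t=k_t$ and $B/n_{t,k_t}<\delta_t/4$. Then (3) gives $X_{t,1}\le X_{t,k_t}\le\mu_1-\delta_t+\gamma+\delta_t/4$, that is,
$$\tfrac34\delta_t\le\gamma+(\mu_1-X_{t,1}).$$

- For (5), we are done if $Y_{t,1}=\delta_t$. If not, then $B/n_{t,1}<\delta_t/4$, and (3) gives $\mu_1-X_{t,1}\le\gamma+\delta_t/4$. Hence $\delta_t\le4\gamma$.
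- For (6), we may assume $I_t=1$, so that $X_{t,1}\ge\hat\mu_{t,1}+b_t/n_{t,1}$. Then either $\mu_1-X_{t,1}\le D_t$ or $D_t=1\ge\delta_t$. In both cases $\delta_t\le2\gamma+2D_t$.

This proves the claim. Adding seven times (6) to (5) gives
$$\Delta_{a_t}\le18\gamma+14D_t+8Y_{t,a_t}+W_t,\qquad\text{where }W_t=(1-7I_t)\,Y_{t,1}.\tag{7}$$

*Step 4: Summing over rounds.* Fix $k\ne1$ and $j\in\{1,k\}$, and consider the rounds with $(k_t,a_t)=(k,j)$. Arm $j$ is pulled in each of them, so their counts $n_{t,j}$ are distinct positive integers. If $\Delta_k>0$, at most $4B/\Delta_k$ of these rounds have $Y_{t,a_t}\ne0$, and each contributes $\Delta_k$. If $\Delta_k=0$, they contribute nothing. There are fewer than $2K$ pairs $(k,j)$, so
$$\sum_tY_{t,a_t}\le8KB=8U.\tag{8}$$

Next, let $\mathcal F_t$ be generated by all samples and rewards through round $t$. The variable $Y_{t,1}\in[0,1]$ is determined by $\mathcal F_{t-1}$ and $(Z_{t,k})_{k\ne1}$. The indicator $I_t$ is independent of these, and $\mathbb P(I_t=1)=0.158\ldots>1/7$. Thus $\mathbb E[W_t\mid\mathcal F_{t-1}]\le0$ and $|W_t|\le6$. By Azuma–Hoeffding, except with probability $e^{-u^2/2}$,
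$$\sum_tW_t\le6u\sqrt T\le6U.\tag{9}$$

The first $K$ rounds cost at most $K\le U$. When (3), (4) and (9) hold, summing (7) and using (8) gives
$$R_\mu^\pi(T)\le(1+18+42+64+6)\,U<150U=x.$$
Finally, $2KT+1\le T^4\le e^{u^2/4}$ and $u>4$. Therefore
$$\mathbb P\big(R_\mu^\pi(T)>x\big)\le(2KT+1)e^{-u^2/2}+e^{-u}\le2e^{-u}\le e^{-u/2}.\qquad\square$$

The two remaining proofs concern only the sharpness of Theorem 1.

**Proof of Proposition 1.** For $T\ge8$, take
$$K=2,\qquad\mu=(1,0),\qquad\sigma=\nu=T^{-1/4},\qquad\sigma_0=T^{-1/2}.$$
These parameters lie in the window, with $M=1$ and $b_t\le1$. Let arm 2 be noiseless, and give arm 1 Laplace noise with density $v\mapsto\nu^{-1}e^{-2|v|/\nu}$. This noise is admissible: for $|\lambda|\nu<1$, its moment generating function is $(1-\lambda^2\nu^2/4)^{-1}\le e^{\lambda^2\nu^2/2}$.

Put $z=2\sqrt{\ln T}$ and consider two independent events.

- The first noise of arm 1 is below $-1-2z$. This has probability $\frac12e^{-2(1+2z)/\nu}$.
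- Every $|Z_{t,k}|$ with $t\le T$ is at most $z$. This has probability at least $1-4Te^{-z^2/2}\ge\frac12$.

When both occur, $X_{t,1}<-z\le X_{t,2}$ in every round with $n_{t,1}=1$. So arm 1 is never pulled again, and the regret is $T-1$. Hence
$$\mathbb P\big(R_\mu^\pi(T)>T/2\big)\ge\tfrac14\exp\big(-10\,T^{1/4}\sqrt{\ln T}\big).$$
For fixed $(c,C)$ and large $T$, (2) would bound this probability by $\exp\big(-\sqrt T/(2\sqrt2\,C)\big)$, a contradiction. $\square$

In this example $L=T^{1/4}$, so the exponent in Theorem 1 is correct up to a factor $O(\sqrt{\ln T})$.

**Proof of Proposition 2.** Let $T\ge2K$ and $m=\sqrt{T\ln T/(8K)}$. For $k\ne1$, let $N_k$ count the rounds $t\in(T/2,T]$ with $Z_{t,1}\le0$ and $Z_{t,k}\ge\frac12\sqrt{\ln T}$. Each $N_k$ is binomial with mean $T^{7/8-o(1)}$. By Chebyshev's inequality, $\min_{k\ne1}N_k\ge T^{3/4}$ with probability tending to 1. We work on this event.

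If every arm $k\ne1$ is pulled at least $m$ times, the regret is at least $(K-1)m\ge\frac16\sqrt{KT\ln T}$. Otherwise some arm $k\ne1$ is pulled fewer than $m$ times. In each round counted by $N_k$, we then have
$$X_{t,k}>\sqrt{\frac{T}{2K}}\cdot\frac{\sqrt{\ln T}}{2m}=1\ge X_{t,1},$$
so a suboptimal arm is pulled. The regret is then at least $T^{3/4}$, which exceeds $\frac16\sqrt{KT\ln T}$ for large $T$. $\square$
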